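\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lu}{\overline{L}}
\newcommand{\Ll}{\underline{L}}

\title[Limits of variance reduction in robust empirical optimization]{The limits of variance reduction in distributionally robust empirical optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gotoh, Kim and Lim found that a small amount of $\phi$-divergence robustness lowers the out-of-sample variance of the reward at almost no cost in the mean. We determine the divergences for which this holds on all smooth concave problems with finite moments of every order. They are exactly those with $\phi(z)\ge z^{1+\eta}$ for some $\eta>0$ and all large $z$. For every other divergence, including relative entropy, there is such a problem whose robust mean-variance frontier converges to a curve on which the mean falls and the variance rises. The reason is a limit theorem for the whole solution path. For a broad class of unbounded losses, the path converges to that of a penalty on the decision, and the penalty is determined by the tails of the data. Ridge and Lasso paths both arise in this way. For relative entropy, squared loss and $n$ exponential observations, we show that the largest variance reduction anywhere on the frontier is $(4+o(1))/\log n$ and that the bootstrap estimate of the frontier is inconsistent.
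\end{abstract}

\maketitle

\section{Introduction}

Sample average approximation (SAA) chooses a decision by maximizing the average reward over a data set. Distributionally robust optimization (DRO) first lets an adversary reweight the data, at a cost given by a $\phi$-divergence divided by a robustness parameter $\delta$. As $\delta$ grows from zero, the solutions $x_n(\delta)$ trace a path that starts at the SAA decision.

Gotoh, Kim and Lim \cite{GKL} call the out-of-sample mean and variance of the reward along this path the \emph{robust mean-variance frontier}. Their main result is that, in large samples, the variance falls by order $\delta$ while the mean falls only by order $\delta^2$. They propose to select $\delta$ from a bootstrap estimate of the frontier. They assume a smooth, strictly concave reward with finite moments of all orders, and place no growth condition on $\phi$.

Their argument expands around the solution of the population version of the robust problem, which these assumptions do not guarantee to exist. With relative entropy, the divergence used in \cite[Section 7]{GKL}, the population objective is $-\infty$ whenever the loss has no exponential moment. This happens for squared loss with exponential data, and for exponential utility with Gaussian returns. The empirical problem and its frontier are nevertheless well defined for every $n$. Since the frontier, as a set, does not depend on how it is parameterized, one might expect the trade-off to survive with $\delta$ rescaled as $n$ grows. This paper shows that it need not survive, and identifies what replaces it.

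\subsection*{Summary of contributions}

\begin{enumerate}
\item {\bf DRO can act as a penalty on the decision.} Suppose the population robust objective is infinite and a convex function $s(x)$ ranks decisions by the tails of their losses. We show that the robust solution path converges to the path of $\max\{\E f(x,Y):s(x)\le r\}$ as $r$ varies (Theorem \ref{thm:path}). The limit involves neither $\phi$ nor the variance of the reward. In least squares regression, $s$ can be any norm.

\item {\bf The divergences that reduce variance.} The large-sample trade-off of \cite{GKL} holds for all smooth problems with finite moments if and only if $\phi$ grows at least like a power greater than one (Theorem \ref{thm:iff}). Otherwise there is a quadratic problem whose limiting frontier shows a first-order \emph{increase} in variance. No data-dependent choice of $\delta$ gives a non-vanishing reduction in that problem.

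\item {\bf A sharp bound for relative entropy.} For squared loss and exponential data, the largest variance reduction on the frontier is $(4+o(1))/\log n$ (Theorem \ref{thm:exp}). In the limit, each unit of mean reward given up adds at least half a unit of variance.

\item {\bf Calibration.} In the setting of (1), the bootstrap frontier is uniformly consistent. In the example of (3) it is inconsistent, and a data-dependent $\delta$ can halve the variance although no point of the true frontier comes close to doing so (Theorem \ref{thm:cal}).
\end{enumerate}

\subsection*{Other related literature}

The interpretation of $\phi$-divergence DRO as variance regularization is developed in \cite{DGN,DN,GKL18,Lam16}, and is extended to other ambiguity sets and measures of spread in \cite{GKL25}. The expansion in \cite{DGN} allows unbounded losses, but concerns divergence balls of radius $O(1/n)$. These generate a piece of the path that shrinks to a point, so there is no conflict with our results. Later out-of-sample comparisons with SAA \cite{GKL21,Lam21,LW} concern the mean reward or the optimality gap, and rest on consistency or linearization of the robust solution. We know of no earlier description of the whole path, or of the frontier, when the population problem is infinite.

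The closest work is that of Kruse, Schneider and Schweizer \cite{KSS}. They show that worst-case expectations under relative entropy are infinite for lognormal and heavy-tailed Weibull models, and they compare relative entropy with polynomial divergences. That population phenomenon is our starting point. Our subject is what the empirical optimizer does in its presence. Van Parys and Zwart \cite{VZ} show that DRO and variance regularization give different conservative estimates of a heavy-tailed mean. Li \cite{Li} proves a dichotomy in the growth of $\phi$ for estimating the worst-case expectation of a bounded variable. The threshold there is superlinear growth, which relative entropy satisfies. It does not satisfy ours.

Penalties on the decision are known to arise from robustness to displacement of the data \cite{BKM,XCM}, and \cite{GKL} contrasts them with the variance penalty of $\phi$-divergence models. Theorem \ref{thm:path} shows that reweighting alone can produce them. In linear models our penalty is suggested by the limit shapes of sample clouds studied in \cite{DMR}. The stable limit in Section \ref{sec:exp} is of the kind found for sums of random exponentials in \cite{BBM}, and the failure of the bootstrap there is related to the one discovered by Athreya \cite{Ath}.

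\subsection*{Notation}

We write $\E$ and $\VV$ for mean and variance, and $\E_n$ for an average over a sample of size $n$. The positive and negative parts of $a$ are $a^+$ and $a^-$. Sets converge in the Hausdorff distance. The constant $C$ does not depend on $n$ and may change from line to line.

\subsection*{Outline of the paper}

Section \ref{sec:model} sets up the model. Section \ref{sec:path} gives the limit of the solution path. Section \ref{sec:frontier} deduces the limit of the frontier and characterizes the divergences that reduce variance. Section \ref{sec:exp} treats exponential data, and Section \ref{sec:cal} treats calibration. Examples and conclusions are in Sections \ref{sec:ex} and \ref{sec:conc}. The longer proofs are in the appendices.

\section{Robust empirical optimization}\label{sec:model}

Let $Y,Y_1,Y_2,\dots$ be i.i.d. A decision $x\in\X\subset\R^d$ earns the reward $f(x,Y)$, or equivalently incurs the loss $L_x=-f(x,Y)$. Put
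\[
F(x)=\E f(x,Y),\qquad V(x)=\VV f(x,Y).
\]
For $\delta>0$ the worst-case empirical loss is
\begin{equation}\label{eq:J}
J_n(x,\delta)=\max_{w\in\R^n_+,\ \E_nw=1}\Big\{\E_n[wL_x]-\frac1\delta\,\E_n\phi(w)\Big\}.
\end{equation}
For $\delta=0$ we take $w\equiv1$ and $J_n(x,0)=\E_nL_x$. The robust solution $x_n(\delta)$ is any minimizer of $J_n(\cdot,\delta)$ over $\X$, chosen measurably in the data and $\delta$.

\begin{assumption}\label{ass:phi}
The function $\phi$ is closed and convex, equals $+\infty$ on $(-\infty,0)$, and satisfies $\phi\ge\phi(1)=0$. It is $C^2$ near $1$, and $\phi''(1)=1$.
\end{assumption}

This is Assumption 2.1 of \cite{GKL}, with $\phi''(1)$ normalized by a rescaling of $\delta$. It is in force throughout. We write $\phi^*$ for the convex conjugate of $\phi$. Relative entropy has $\phi(z)=z\log z-z+1$ and $\phi^*(\zeta)=e^\zeta-1$.

\begin{assumption}\label{ass:f}
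The set $\X$ is compact and convex. The reward is measurable in $Y$, and concave and continuous in $x$. The envelope $B=\sup_{x\in\X}|L_x|$ satisfies $\E B^2<\infty$, and $F$ is strictly concave.
\end{assumption}

Under this assumption $F$ and $V$ are continuous, and $F$ has a unique maximizer $x^\star$.

\subsection*{The robust mean-variance frontier}

The mean and variance of the out-of-sample reward $f(x_n(\delta),Y_{n+1})$ are
\begin{equation}\label{eq:mv}
\mu_n(\delta)=\E F(x_n(\delta)),\qquad v_n(\delta)=\E V(x_n(\delta))+\VV F(x_n(\delta)).
\end{equation}
The frontier is the set $\{(\mu_n(\delta),v_n(\delta)):\delta\ge0\}$. For a smooth reward, let
\[
H=\nabla^2F(x^\star),\qquad \beta=\mathrm{Cov}\big[\nabla_xf(x^\star,Y),f(x^\star,Y)\big].
\]
As $n\to\infty$ and then $\delta\to0$, the expansions in \cite[Proposition 5.2]{GKL} reduce to
\begin{equation}\label{eq:GKL}
\begin{aligned}
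\limsup_{n\to\infty}\big|\mu_n(\delta)-F(x^\star)-\tfrac12\delta^2\beta'H^{-1}\beta\big|&=o(\delta^2),\\
\limsup_{n\to\infty}\big|v_n(\delta)-V(x^\star)-2\delta\,\beta'H^{-1}\beta\big|&=o(\delta).
\end{aligned}
\end{equation}
Since $\beta'H^{-1}\beta<0$ when $\beta\ne0$, this is the trade-off described in the introduction.

\section{Statistics of robust solutions: The limiting path}\label{sec:path}

We now consider losses that are too heavy-tailed for the population robust problem to be finite, and whose tails depend on the decision.

\begin{assumption}\label{ass:tail}
There is a continuous convex function $s:\X\to\R$, the \emph{tail scale}, with a unique minimizer $x^\infty$ and the following property. Whenever $s(z)<s(x)$, there are $\lambda>1$ and neighborhoods $N_z$ of $z$ and $N_x$ of $x$ in $\X$ such that $\Lu=\sup_{z'\in N_z}L_{z'}$ and $\Ll=\inf_{x'\in N_x}L_{x'}$ satisfy
\begin{enumerate}
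\item[(a)] $\PP(\Lu>t)=o\big(\PP(\Ll>\lambda t)\big)$ as $t\to\infty$;
\item[(b)] $\E\phi^*(\delta\Ll)=\infty$ for every $\delta>0$.
\end{enumerate}
\end{assumption}

Proposition \ref{prop:check} below reduces this to a tail computation. The regularization path of $s$ is
\[
\Gamma=\{z(r):s(x^\infty)\le r\le s(x^\star)\},\qquad z(r)=\argmax\{F(x):x\in\X,\ s(x)\le r\}.
\]

\begin{theorem}\label{thm:path}
Suppose Assumptions \ref{ass:f} and \ref{ass:tail} hold. Then the following limits hold in probability as $n\to\infty$.
\begin{enumerate}
\item[(i)] The path $\{x_n(\delta):\delta\ge0\}$ converges to $\Gamma$.
\item[(ii)] If $x_n'(\delta)$ is computed from an independent sample of size $n$, or from a bootstrap resample of size $n$, then $\sup_{\delta\ge0}|x_n(\delta)-x'_n(\delta)|\to0$.
\item[(iii)] For each fixed $\delta>0$, $x_n(\delta)\to x^\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:path}. By (iii), the path is traversed while $\delta$ is close to zero. The adversary then moves a vanishing amount of probability, but moves it onto very large losses. The bulk of the data is left almost unchanged and contributes $F$. The extreme observations rank decisions according to $s$. The proof makes this precise by comparing order statistics, and needs no regularity of $\phi$ at infinity.

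\begin{proposition}\label{prop:check}
Let $L_x=h(g(x,Y))$ satisfy Assumption \ref{ass:f}, where $h:\R\to\R$ is convex, nondecreasing and nonconstant, and $|g(x,Y)-g(x',Y)|\le|Y|\,|x-x'|$. Let $s\ge0$ be continuous and convex with a unique minimizer. Suppose that for some $\alpha>0$ and every $x\in\X$,
\[
\lim_{t\to\infty}t^{-\alpha}\log\PP(g(x,Y)>t)=-s(x)^{-\alpha},\qquad
\limsup_{t\to\infty}t^{-\alpha}\log\PP(|Y|>t)<0,
\]
where $0^{-\alpha}=\infty$. Then Assumption \ref{ass:tail} holds for relative entropy if $h(t)/t^\alpha\to\infty$. It also holds for every $\phi$ with $\phi(z)=O(z)$ as $z\to\infty$.
\end{proposition}

\begin{proof}
Choose $s(z)<a<b<s(x)$, and take neighborhoods of radius $\rho$. If $\epsilon$ and then $\rho$ are small enough, then for large $t$,
\begin{align*}
\PP\big(\textstyle\sup_{N_z}g>t\big)&\le\PP(g(z,Y)>(1-\epsilon)t)+\PP(\rho|Y|>\epsilon t)\le e^{-(t/a)^\alpha},\\
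\PP\big(\textstyle\inf_{N_x}g>t\big)&\ge\PP(g(x,Y)>(1+\epsilon)t)-\PP(\rho|Y|>\epsilon t)\ge e^{-(t/b)^\alpha}.
\end{align*}
Fix $1<\lambda<\lambda'<b/a$. By convexity, $h$ is eventually strictly increasing, tends to infinity, and satisfies $h(\lambda't)\ge\lambda h(t)$ for large $t$. Hence
\[
\PP(\Lu>h(t))\le e^{-(t/a)^\alpha},\qquad \PP(\Ll>\lambda h(t))\ge e^{-(\lambda't/b)^\alpha},
\]
which gives (a). For (b), note that $\E\phi^*(\delta\Ll^+)\ge\phi^*(\delta h(t))e^{-(t/b)^\alpha}$. For relative entropy this is unbounded in $t$. If $\phi(z)=O(z)$, then $\phi^*$ is infinite at large arguments.
\end{proof}

\section{Out-of-sample performance: General divergences}\label{sec:frontier}

\subsection{The limiting frontier}

\begin{theorem}\label{thm:frontier}
Under Assumptions \ref{ass:f} and \ref{ass:tail}, the robust mean-variance frontier converges to $\{(F(x),V(x)):x\in\Gamma\}$. Moreover, every data-dependent choice $\hat\delta_n$ satisfies
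\[
\liminf_{n\to\infty}\VV f(x_n(\hat\delta_n),Y_{n+1})\ge\inf_\Gamma V.
\]
\end{theorem}

\begin{proof}
Let $\bar x_n(\delta)=\E x_n(\delta)$. Theorem \ref{thm:path}(ii), bounded convergence and Jensen's inequality give
\begin{equation}\label{eq:conc}
\E\sup_\delta|x_n(\delta)-\bar x_n(\delta)|\to0.
\end{equation}
By Theorem \ref{thm:path}(i), the deterministic set $\{\bar x_n(\delta):\delta\ge0\}$ therefore converges to $\Gamma$. Since $F$ and $V$ are uniformly continuous, \eqref{eq:mv} and \eqref{eq:conc} show that $\mu_n-F(\bar x_n)$ and $v_n-V(\bar x_n)$ tend to zero uniformly in $\delta$. This proves the first claim. For the second, the variance is at least $\E V(x_n(\hat\delta_n))$, and the distance from $x_n(\hat\delta_n)$ to $\Gamma$ tends to zero in probability.
\end{proof}

\subsection{Main result}

Call a problem \emph{smooth} if it satisfies Assumption \ref{ass:f} and the following conditions: $f$ is strictly concave and $C^2$ in $x$ on a neighborhood of $\X$; the suprema over $\X$ of $|f|$, $|\nabla_xf|$ and $|\nabla_x^2f|$ have finite moments of all orders; $x^\star$ is an interior point; and $H$ is negative definite.

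\begin{theorem}\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is $\eta>0$ such that $\phi(z)\ge z^{1+\eta}$ for all large $z$.
\item[(b)] The expansions \eqref{eq:GKL} hold for every smooth problem.
\item[(c)] For every smooth problem with $\beta\ne0$, some data-dependent choice $\hat\delta_n$ satisfies
\[
\liminf_{n\to\infty}\VV f(x_n(\hat\delta_n),Y_{n+1})<V(x^\star).
\]
\end{enumerate}
If {\rm(a)} fails, there is a smooth quadratic problem with $d=1$, $\beta=2$ and $H=-1$ whose frontier converges to
\begin{equation}\label{eq:bad}
\big\{\big(-\tfrac12x^2,\ 8+4x+5x^2\big):0\le x\le1\big\},
\end{equation}
where $x=0$ corresponds to SAA.
\end{theorem}

The proof is in Appendix \ref{app:iff}. The implication from (a) to (b) is the calculation of \cite{GKL}, with the necessary integrability supplied. The new part is the converse, in which the rule $\hat\delta_n$ may even use knowledge of the distribution.

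Condition (a) holds for the modified $\chi^2$ divergence and for Cressie--Read divergences with exponent greater than one. It fails for relative entropy and for the Burg, Hellinger and Neyman $\chi^2$ divergences. For these, the proof shows more. Subtracting $\epsilon s(x)Z$ from a bounded reward, for a suitable variable $Z$ with finite moments and any $\epsilon>0$, makes $s$ the tail scale. Here $s$ can be any positive continuous convex function with a unique minimizer.

\section{Out-of-sample performance: Relative entropy with exponential data}\label{sec:exp}

In \eqref{eq:bad}, robustness moves the solution in the wrong direction. Variance reduction can also fail when the direction is right, because the distance moved is random. Take relative entropy and
\begin{equation}\label{eq:ex}
\X=\R,\qquad f(x,Y)=-\tfrac12(x-Y)^2,\qquad Y\sim\mathrm{Exp}(1).
\end{equation}
This problem is unconstrained and satisfies Assumptions 2.1, 3.1 and 5.1 of \cite{GKL}. It is not covered by Assumption \ref{ass:tail}, because the tails of different decisions differ only by constant factors. The central moments of $Y$ of orders two, three and four are $1$, $2$ and $9$, so
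\begin{equation}\label{eq:FV}
F(1+u)=-\tfrac12(1+u^2),\qquad V(1+u)=2-2u+u^2 .
\end{equation}
Formula \eqref{eq:GKL} would give a variance reduction of $2\delta$ at a cost of $\delta^2/2$. To describe what happens instead, put
\[
b=\log n-1,\qquad t_n(\delta)=\frac{\pi b}{2n}\,e^{\delta b^2/2}.
\]

\begin{theorem}\label{thm:exp}
For problem \eqref{eq:ex} the following hold.
\begin{enumerate}
\item[(i)] If $t_n(\delta_n)\to t\in[0,\infty)$, then $x_n(\delta_n)-1$ converges in distribution to the solution $U\ge0$ of
\[
Ue^{2U}=t/G^2,
\]
where $G$ is standard normal. If $t_n(\delta_n)\to\infty$, then $x_n(\delta_n)\to\infty$ in probability.
\item[(ii)] Uniformly in $\delta\ge0$,
\[
v_n(\delta)-v_n(0)\ge\tfrac12\big(\mu_n(0)-\mu_n(\delta)\big)-o(1).
\]
\item[(iii)] The largest variance reduction on the frontier is
\[
v_n(0)-\inf_{\delta\ge0}v_n(\delta)=\frac{4+o(1)}{\log n}.
\]
\end{enumerate}
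\end{theorem}

The proof is in Appendix \ref{app:exp}. It shows that the reduction $2\delta$ is asymptotically correct for $\delta=c/\log n$ with $0<c<2$. For $c>2$ the solution diverges. In the window between these regimes, the solution is governed by the few largest observations, and its fluctuations add more variance than its displacement removes.

\section{Calibration of robust optimization models}\label{sec:cal}

Algorithm 1 of \cite{GKL} draws $k\ge2$ bootstrap resamples and computes their robust solutions $x^{(j)}(\delta)$. Let $F_n$ and $V_n$ be the mean and variance of the reward under the original empirical distribution. The estimated frontier is given by
\[
\hat\mu_n(\delta)=\frac1k\sum_{j}F_n(x^{(j)}(\delta)),\qquad
\hat v_n(\delta)=\frac1k\sum_{j}V_n(x^{(j)}(\delta))+\frac1{k-1}\sum_{j}\big(F_n(x^{(j)}(\delta))-\hat\mu_n(\delta)\big)^2 .
\]
The \emph{ideal} bootstrap is the limit $k\to\infty$ with the data fixed.

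\begin{theorem}\label{thm:cal}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{ass:f} and \ref{ass:tail}, for any $k=k_n\ge2$, both $\hat\mu_n-\mu_n$ and $\hat v_n-v_n$ tend to zero in probability, uniformly in $\delta\ge0$.
\item[(ii)] In problem \eqref{eq:ex}, for each $a\in[0,1]$ there is a data-dependent $\hat\delta_n$ whose out-of-sample mean and variance converge to $\big(-\frac12(1+a^2),\,2-2a+a^2\big)$.
\item[(iii)] In problem \eqref{eq:ex}, there is $\eta>0$ such that the ideal bootstrap satisfies $\inf_\delta\hat v_n(\delta)\le2-\eta$ with probability tending to one, whereas $\inf_\delta v_n(\delta)\to2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the uniform law of large numbers we may replace $F_n$ and $V_n$ by $F$ and $V$. Theorem \ref{thm:path}(ii) and \eqref{eq:conc} give $\E\sup_\delta|x^{(j)}(\delta)-\bar x_n(\delta)|\to0$, and this expectation does not depend on $j$. Hence $\hat\mu_n-F(\bar x_n)$ and $\hat v_n-V(\bar x_n)$ tend to zero uniformly, in probability. The proof of Theorem \ref{thm:frontier} gives the same for $\mu_n$ and $v_n$.

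(ii) The path is continuous and starts at the sample mean $\bar Y$. By Theorem \ref{thm:exp}(i), $x_n(1)\to\infty$ in probability. So with probability tending to one the path passes through $\bar Y+a$. Let $\hat\delta_n$ be the first parameter at which it does, or zero if there is none. Then $x_n(\hat\delta_n)\to1+a$ in $L^4$, and \eqref{eq:FV} applies.

Part (iii) is proved in Appendix \ref{app:boot}.
\end{proof}

Thus the bootstrap will reveal a reversed frontier such as \eqref{eq:bad}. In problem \eqref{eq:ex}, on the other hand, the frontier itself is a poor target for calibration. It holds $\delta$ fixed across data sets, and so misses the whole efficient trade-off in (ii), including the reduction of the variance from $2$ to $1$ at $a=1$.

\section{Examples}\label{sec:ex}

\subsection{Example 1: Portfolio Optimization}

Consider the model of \cite[Section 7.2]{GKL}, with relative entropy, $f(x,R)=-e^{-R'x}$, and $\X=\{x:\sum_ix_i=1,\ |x_i|\le1\}$. Let the returns $R$ follow a finite mixture of Gaussian laws with positive definite covariances $\Sigma_j$. Proposition \ref{prop:check} applies with $h=\exp$, $\alpha=2$ and
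\[
s(x)=\max_j(2x'\Sigma_jx)^{1/2}.
\]

With a single Gaussian regime, $\Gamma$ is the Markowitz path from $x^\star$ to the minimum-variance portfolio. Here $V=F^2(e^{x'\Sigma x}-1)$, so each point of $\Gamma$ has the smallest variance among portfolios with its expected utility. Relative entropy behaves well, but only because one covariance matrix governs both the bulk and the tail.

Now take two assets, and let $x\in[0,1]$ be the weight of the first. The returns are independent. The first is $N(\frac12,1)$. The second is $N(0,1)$ with probability $1-p$ and $N(0,9)$ with probability $p$. For every $p>0$ we have $s(x)^2=2x^2+18(1-x)^2$, so $x^\infty=0.9$. At $p=0$, writing $q=x^2+(1-x)^2$,
\[
F=-e^{(q-x)/2},\qquad x^\star=0.75,\qquad (\log V)'=4x-3+\frac{(4x-2)e^q}{e^q-1}>0\quad\text{on }[0.7,0.9].
\]
By continuity, for all small $p>0$ we have $x^\star\in(0.7,0.8)$ and $V'>0$ on $\Gamma=[x^\star,0.9]$. Along the entire limiting frontier, the mean strictly falls and the variance strictly rises. With the modified $\chi^2$ divergence, the same problem satisfies \eqref{eq:GKL}.

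\subsection{Example 2: Least Squares Regression}

Use relative entropy and the loss $(Y_0-x'Y)^2$, with a bounded response $Y_0$. Let the covariates be $Y=Y^\circ+T\Theta$. Here $Y^\circ$ is bounded, $T\sim\mathrm{Exp}(1)$, and $\Theta$ is independent of $T$ with a compact support $K$ that spans $\R^d$. Assume that $\E YY'$ is positive definite and that $\X$ is a large ball centered at zero.

Since $\PP(T|x'\Theta|>t)=\E e^{-t/|x'\Theta|}$, Proposition \ref{prop:check} applies with $g=|Y_0-x'Y|$, $h(t)=(t^+)^2$, $\alpha=1$ and
\[
s(x)=\max_{\theta\in K}|x'\theta|.
\]
Every norm has this form. If $K$ is the unit sphere, the robust path converges to the population ridge path. If $K=\{-1,1\}^d$, it converges to the population Lasso path.

\subsection{Example 3: Logistic Regression}

Let the loss be $\log(1+e^{-Y_0x'Y})$, where $Y_0=\pm1$, and let $\X$ be a large ball centered at zero. Suppose $Y$ is Gaussian within each class, with a common positive definite covariance $\Sigma$. The loss has all exponential moments. Even so, Proposition \ref{prop:check} applies to the Burg and Hellinger divergences, which grow linearly. Their robust paths converge to the path of logistic regression with the ridge penalty $x'\Sigma x$.

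\section{Conclusions}\label{sec:conc}

The curvature of $\phi$ at $1$ determines the initial direction of the robust solution path. Whether a non-vanishing part of the path follows that direction depends on the growth of $\phi$ at infinity. Under finite moments alone, growth like a power greater than one is necessary and sufficient. Without it, the limiting path can be set by the tails, and robustness can raise the variance that it is meant to lower.

These are large-sample results, and Theorem \ref{thm:exp} shows that the limit can be approached logarithmically slowly. They do not contradict the finite-sample experiments in \cite{GKL}. We have not obtained a rate in Theorem \ref{thm:path}, and Section \ref{sec:exp} treats only one problem outside Assumption \ref{ass:tail}.

\appendix

\section{Proof of Theorem \ref{thm:path}}\label{app:path}

\subsection*{Duality}

Let $\psi(\zeta)=\phi^*(\zeta)-\zeta$. This function is convex and nonnegative, with $\psi(\zeta)\sim\zeta^2/2$ at zero. It is therefore nondecreasing on $[0,\infty)$, bounded away from zero outside every neighborhood of zero, and divergent as $|\zeta|\to\infty$.

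If $z\in\partial\phi^*(\zeta)$, then $z\ge0$, and $z=1+\zeta+o(\zeta)$ as $\zeta\to0$. Monotonicity of $\partial\phi^*$ then gives
\begin{equation}\label{eq:sub}
(1-z)^+\le C|\zeta|\qquad\text{for all }\zeta.
\end{equation}
Since $1$ is interior to the domain of $\phi$, Lagrangian duality in \eqref{eq:J} gives, for $\delta>0$,
\begin{equation}\label{eq:dual}
A_n(x,\delta):=J_n(x,\delta)-\E_nL_x=\min_c\frac1\delta\,\E_n\psi\big(\delta(L_x-c)\big).
\end{equation}
An optimal $w$ and an optimal $c$ satisfy $w\in\partial\phi^*(\delta(L_x-c))$ at each sample point. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\psi\big(\delta(\E_nL_x-c)\big)\le\delta A_n(x,\delta).
\end{equation}

The function $J_n$ is convex in $x$ and nondecreasing in $\delta$. It is also jointly continuous on $\X\times[0,\infty)$. Indeed, it is $1$-Lipschitz in the loss vector for the maximum norm, it is finite and convex in $1/\delta$, and taking $c=0$ in \eqref{eq:dual} shows that $A_n\to0$ as $\delta\to0$.

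\subsection*{The set $\Gamma$}

For $s(x^\infty)\le r\le s(x^\star)$ we have $s(z(r))=r$. Otherwise $z(r)$ would be a local maximizer of $F$, hence equal to $x^\star$, and $s(x^\star)<r$. Thus $s$ is one-to-one on $\Gamma$. We claim that
\begin{equation}\label{eq:Gamma}
x\in\Gamma\iff F(z)\le F(x)\text{ for every }z\in\X\text{ with }s(z)<s(x).
\end{equation}
Necessity is clear, and $x^\infty\in\Gamma$. Suppose $x\ne x^\infty$ satisfies the condition. Any $z$ with $s(z)\le s(x)$ is a limit of points $(1-\theta)z+\theta x^\infty$ at which $s<s(x)$. So $x$ maximizes $F$ on $\{s\le s(x)\}$. The condition also rules out $s(x^\star)<s(x)$. This proves \eqref{eq:Gamma}, which shows in particular that $\Gamma$ is closed.

\subsection*{Regular samples}

Conditions (a) and (b) of Assumption \ref{ass:tail} are preserved when the neighborhoods shrink. We may therefore take the neighborhoods from a countable base, so that only countably many pairs $(\Lu,\Ll)$ occur. For a variable $T$, let $N_T(t)$ be the number of sample points at which $T>t$. Call a deterministic sequence of samples, with sizes $n\to\infty$, \emph{regular} if:
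\begin{enumerate}
\item[(R1)] $\sup_x|\E_nL_x+F(x)|\to0$ and $\E_nB^2=O(1)$;
\item[(R2)] $\E_n\psi(\delta\Ll^+)\to\infty$ for each pair and each rational $\delta>0$;
\item[(R3)] for each pair there is $K$ such that, for all large $n$, all $t$, and $T\in\{\Lu,\Ll\}$,
\[
N_T(t)\le Kn\,\PP(T>t),\qquad n\,\PP(T>t)\le K\big(N_T(t)+1\big).
\]
\end{enumerate}

\begin{lemma}\label{lem:reg}
For each $\epsilon>0$ there are sets $\Omega_n$ of samples, each of probability at least $1-\epsilon$, such that every sequence chosen from the $\Omega_n$ is regular. This holds both for i.i.d.\ samples and for bootstrap resamples under their unconditional law.
\end{lemma}

\begin{proof}
In both cases the weak law of large numbers holds for every integrable function. For resamples this follows from truncation and Chebyshev's inequality. Hence (R2) holds in probability, by truncation. So does (R1), because the family $\{L_x\}$ can be covered by finitely many $L^1$ brackets of any given size.

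The inequalities in (R3) are the classical linear bounds on an empirical distribution function \cite[Chapter 10]{SW}, and we recall the argument. Represent $N_T(t)$ as the number of $n$ uniform variables below $\PP(T>t)$. Represent their order statistics as $S_j/S_{n+1}$, where $S_j$ are partial sums of standard exponential variables. The ratio $\rho=\sup_j(S_j/j)/\inf_j(S_j/j)$ is finite almost surely, and
\[
\frac{j}{\rho(n+1)}\le\frac{S_j}{S_{n+1}}\le\frac{\rho j}{n+1},\qquad 1\le j\le n+1.
\]
So (R3) holds with $K=2\rho$, whose law depends on neither $n$ nor the law of $T$. For a resample, apply this once to the data and once conditionally on the data. In both cases the smallest valid $K$ is tight.

We now have countably many nonnegative statistics, each of which either tends to zero in probability or is tight. (For (R2), use reciprocals.) Let $\Omega_n$ be the set on which, for every $j$, the $j$th statistic is at most its $(1-\epsilon2^{-j})$-quantile.
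\end{proof}

\subsection*{Comparison of two decisions}

Fix two regular sequences, possibly equal, with the same sample sizes, and fix any sequence $\delta_n\ge0$. Write $J^1,J^2$ and $A^1,A^2$ for $J_n(\cdot,\delta_n)$ and $A_n(\cdot,\delta_n)$ in the two sequences. By (R1), $J^1$ and $J^2$ are uniformly bounded below.

\begin{lemma}\label{lem:comp}
Let $z_n\to z$ and $x_n\to x$, with $s(z)<s(x)$.
\begin{enumerate}
\item[(i)] There is $\lambda>1$ such that $J^1(z_n)\le J^2(x_n)/\lambda+O(1)$.
\item[(ii)] Suppose $J^2(x_n)$ is bounded. Then $\delta_n\to0$, the optimal weights $w$ for $z_n$ in the first sample satisfy $\E_n|w-1|\to0$, and
\[
J^1(z_n)\le J^2(x_n)+F(x)-F(z)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take the pair $(\Lu,\Ll)$ and the number $\lambda$ associated with $(z,x)$. Take $K$ valid in (R3) for both samples. Choose $t_0>0$ so that $\PP(\Ll>\lambda t)\ge2K^2\PP(\Lu>t)$ for $t\ge t_0$. For such $t$, (R3) gives
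\[
N^2_{\Ll}(\lambda t)+1\ge2N^1_{\Lu}(t),
\]
where superscripts indicate the sample. The counts are nonnegative integers, so $N^2_{\Ll}(\lambda t)\ge N^1_{\Lu}(t)$.

Let $a_1\ge\dots\ge a_n$ be the losses of $z_n$ in the first sample. Let $b_1\ge\dots\ge b_n$ be the losses of $x_n$ in the second. For large $n$ we have $z_n\in N_z$ and $x_n\in N_x$, and the comparison of counts gives
\begin{equation}\label{eq:order}
a_i\le\max\{t_0,\ b_i/\lambda\},\qquad i=1,\dots,n.
\end{equation}
By the rearrangement inequality, the optimal weights for $(a_i)$ may be ordered as $w_1\ge\dots\ge w_n$. The same vector is feasible for $(b_i)$, with the same penalty $P\ge0$. In the rest of this proof, $\E_n$ averages over $i$.

(i) The sequence $b_i^-$ is nondecreasing, so Chebyshev's sum inequality gives $\E_n[wb^-]\le\E_nb^-=O(1)$. By \eqref{eq:order},
\[
J^1(z_n)\le t_0+\frac{\E_n[wb^+]}{\lambda}-P\le t_0+\frac{\E_n[wb]-P}{\lambda}+\E_n[wb^-]\le\frac{J^2(x_n)}{\lambda}+O(1).
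\]

(ii) Suppose $\delta_n\ge\delta_0>0$ along a subsequence. By monotonicity, $A_n(x_n,\delta_0)$ is bounded in the second sample. By \eqref{eq:jensen}, its optimal $c$ is bounded, say by $C>0$. Then \eqref{eq:dual} shows that $\psi(\delta_0(\Ll-C)^+)$ has a bounded sample average. Choose a rational $\delta\in(0,\delta_0/2]$ with $\psi(2C\delta)<\infty$. Since
\[
\psi(\delta\Ll^+)\le\psi(2C\delta)+\psi\big(\delta_0(\Ll-C)^+\big),
\]
this contradicts (R2). Hence $\delta_n\to0$.

Put $\tau=\E_n(1-w)^+=\frac12\E_n|w-1|$, which is zero if $\delta_n=0$. Otherwise let $c_n$ be optimal in \eqref{eq:dual} for $z_n$ in the first sample. By (i), $A^1(z_n)$ is bounded, so \eqref{eq:jensen} gives $\delta_nc_n\to0$. By \eqref{eq:sub},
\[
\tau\le C\delta_n\big(\E_n|a|+|c_n|\big)\to0.
\]
Finally, \eqref{eq:order} implies $a_i-b_i\le t_0+b_i^-$. Therefore
\begin{align*}
A^1(z_n)-A^2(x_n)&\le\E_n[(w-1)(a-b)]\\
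&\le\E_n[(w-1)^+(t_0+b^-)]+\E_n[(1-w)^+(|a|+|b|)]\le C\tau+C\sqrt\tau .
\end{align*}
The last step uses Chebyshev's sum inequality for the first term. For the second it uses the Cauchy--Schwarz inequality, (R1), and $(1-w)^+\le1$. Adding $\E_na-\E_nb\to F(x)-F(z)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:limit}
For $j=1,2$, let $x_n^j$ minimize $J^j$, and suppose $x_n^j\to x^j$. Then $x^1=x^2\in\Gamma$. If this point is not $x^\infty$, then $\delta_n\to0$.
\end{lemma}

\begin{proof}
Suppose $x^j\ne x^\infty$, and apply Lemma \ref{lem:comp} with both samples equal to the $j$th. By part (i),
\[
J^j(x_n^j)\le J^j(x^\infty)\le J^j(x_n^j)/\lambda+O(1),
\]
so $J^j(x^j_n)$ is bounded. By part (ii), $\delta_n\to0$, and every $z$ with $s(z)<s(x^j)$ satisfies
\[
0\le J^j(z)-J^j(x_n^j)\le F(x^j)-F(z)+o(1).
\]
By \eqref{eq:Gamma}, $x^j\in\Gamma$. This also holds if $x^j=x^\infty$.

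Now suppose $x^1\ne x^2$. As $s$ is one-to-one on $\Gamma$, we may assume $s(x^1)<s(x^2)$. Then $x^2\ne x^\infty$, so $J^2(x_n^2)$ is bounded. For small $\theta>0$ put
\[
z=(1-\theta)x^2+\theta x^\infty,\qquad m_n=\tfrac12(x_n^1+z),\qquad m=\tfrac12(x^1+z),\qquad m'=(1-\theta)m+\theta x^\infty,
\]
and let $\gamma=F(m)-\frac12F(x^1)-\frac12F(z)$. By strict concavity, $\gamma$ has a positive limit as $\theta\to0$. Since $F\ge F(x^\infty)$ on $\Gamma$, it follows that $F(m)>F(x^\infty)$ for small $\theta$, and so $m\ne x^\infty$. Hence
\[
s(z)<s(x^2),\qquad s(m')<s(m)<s(x^2).
\]

By Lemma \ref{lem:comp}, $J^1(m_n)$ is bounded and its optimal weights satisfy $\E_n|w-1|\to0$. The variable $D=\frac12(L_{x_n^1}+L_z)-L_{m_n}$ lies in $[0,2B]$. In the first sample, therefore,
\[
\E_n[wD]\ge\E_nD-\E_n[(1-w)^+D]=\gamma+o(1).
\]
Using these weights as trial weights at $x_n^1$ and at $z$ gives
\[
J^1(m_n)\le\tfrac12J^1(x_n^1)+\tfrac12J^1(z)-\gamma+o(1)\le J^1(z)-\gamma+o(1).
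\]
Two more applications of Lemma \ref{lem:comp}(ii), the second with the samples exchanged, give
\[
J^1(z)\le J^2(x_n^2)+F(x^2)-F(z)+o(1),\qquad J^2(m')\le J^1(m_n)+F(m)-F(m')+o(1).
\]
Combining the three inequalities,
\[
J^2(m')\le J^2(x_n^2)-\gamma+\big[F(x^2)-F(z)\big]+\big[F(m)-F(m')\big]+o(1).
\]
Both brackets vanish as $\theta\to0$. For small $\theta$ this contradicts the optimality of $x_n^2$.
\end{proof}

\subsection*{Completion of the proof}

By Lemma \ref{lem:reg}, it suffices to prove the three limits along regular sequences. No independence between the two samples is needed. Let $S_n(\delta)$ be the set of all robust solutions.

Apply Lemma \ref{lem:limit} to convergent subsequences, with arbitrary $\delta_n$. By compactness this gives (ii) and (iii). It also shows that, uniformly in $\delta$, the diameter of $S_n(\delta)$ and its distance from $\Gamma$ tend to zero.

It remains to show that every point of the compact set $\Gamma$ is approached by the set $\Pi_n=\bigcup_\delta S_n(\delta)$. The map $\delta\mapsto S_n(\delta)$ is upper semicontinuous with nonempty compact convex values. So $\Pi_n$ is connected and $s(\Pi_n)$ is an interval. We have $x_n(0)\to x^\star$ by (R1), and $x_n(1)\to x^\infty$ by (iii). For each $r\in[s(x^\infty),s(x^\star)]$ there are therefore points $y_n\in\Pi_n$ with $s(y_n)\to r$. Every limit point of $(y_n)$ lies in $\Gamma$ and has tail scale $r$, so it equals $z(r)$. This proves (i). \qed

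\section{Proof of Theorem \ref{thm:iff}}\label{app:iff}

By conjugacy, condition (a) is equivalent to
\begin{equation}\label{eq:poly}
\phi^*(\zeta)\le C(1+\zeta^q)\quad\text{for some }C,\ \text{some }q\ge2,\ \text{and all }\zeta\ge0 .
\end{equation}

\subsection*{Proof that (a) implies (b)}

For $z\in\partial\phi^*(\zeta)$ we have $0\le z\le1$ if $\zeta\le0$, and $z\le\phi^*(\zeta+1)-\phi^*(\zeta)$ in general. So \eqref{eq:poly} gives, for every $\epsilon>0$ and all real $\zeta$,
\begin{equation}\label{eq:wbound}
\psi(\zeta)\le C(\zeta^2+|\zeta|^q),\qquad |z-1-\zeta|\le\epsilon|\zeta|+C_\epsilon|\zeta|^q .
\end{equation}
In this proof, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds, as $\delta\to0$, on the almost sure limit superior in $n$ of the absolute value. The uniform strong law applies to $f$, $\nabla_xf$ and $f\nabla_xf$, and all sample moments of $B$ converge.

Write $\hat x=x_n(\delta)$. Taking $c=0$ in \eqref{eq:dual} shows that $A_n(x,\delta)=O(\delta)$ uniformly in $x$. Hence $F(\hat x)\ge F(x^\star)-O(\delta)$, so $\hat x=x^\star+o(1)$ is an interior point. By the minimax theorem, there are optimal weights $w$ at $\hat x$ such that $\E_n[w\nabla_xf(\hat x,Y)]=0$. By \eqref{eq:jensen}, the corresponding $c$ is $O(1)$. By \eqref{eq:wbound},
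\[
\Big(\E_n\big[w-1+\delta(f(\hat x,Y)+c)\big]^2\Big)^{1/2}=o(\delta).
\]
Substituting into the first-order condition, and using $\nabla F(x^\star)=0$, gives $\nabla F(\hat x)=\delta\beta+o(\delta)$. Thus
\[
\hat x=x^\star+\delta H^{-1}\beta+o(\delta).
\]
Expand $F$ to second order and $V$ to first order, noting that $\nabla V(x^\star)=2\beta$. Since $F$ and $V$ are bounded, the reverse Fatou lemma carries the error bounds over to the expectations in \eqref{eq:mv}. This proves \eqref{eq:GKL}.

\subsection*{Proof that (b) implies (c)}

Take $\hat\delta_n$ to be a small positive constant.

\subsection*{Proof that (c) implies (a)}

Suppose \eqref{eq:poly} fails. Then there are $1=t_0<t_1<\cdots$, tending to infinity, with $\phi^*(t_j/j)\ge jt_j^{\,j}$ for $j\ge1$. Set $\nu(r)=j$ on $[t_{j-1},t_j)$, and define $Z\ge1$ by
\[
\PP(Z>t)=\exp\Big(-\int_1^t\frac{\nu(r)}r\,dr\Big).
\]
Since $\nu(r)\to\infty$, all moments of $Z$ are finite, and
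\begin{equation}\label{eq:rapid}
\PP(Z>\lambda t)=o(\PP(Z>t))\qquad\text{for every }\lambda>1 .
\end{equation}
Also $\PP(Z>t_j)\ge t_j^{-j}$, so $\E\phi^*(\delta Z)\ge j$ for every $j\ge1/\delta$. Hence $\E\phi^*(\delta Z)=\infty$ for all $\delta>0$. These properties are unchanged by rescaling, and we normalize so that $\VV Z=1$.

Let $f_0$ be a bounded reward, and let $s>0$ be continuous and convex with a unique minimizer. Then $f_0-s(x)Z$ satisfies Assumption \ref{ass:tail}. Indeed, if $s(z)<a<b<s(x)$, small neighborhoods give $\Lu\le aZ+C$ and $\Ll\ge bZ-C$. Part (a) of the assumption follows from \eqref{eq:rapid}, with any $\lambda\in(1,b/a)$. Part (b) follows because $\Ll\ge bZ/2$ when $Z$ is large.

Now let $\xi=\pm1$ be a fair sign independent of $Z$, let $\X=[-1,1]$, and take
\[
f(x,Y)=-\tfrac12x^2+2(1+x)\xi-(2-x)(Z-\E Z),\qquad Y=(Z,\xi).
\]
This problem is smooth, with
\[
F(x)=-\tfrac12x^2,\qquad V(x)=4(1+x)^2+(2-x)^2=8+4x+5x^2 .
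\]
So $x^\star=0$, $H=-1$ and $\beta=2$. The tail scale is $s(x)=2-x$, and $\Gamma=[0,1]$. Theorem \ref{thm:frontier} gives \eqref{eq:bad}. Since $\inf_\Gamma V=V(x^\star)$, it also shows that (c) fails. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Write $Z_i=Y_i-1\ge-1$, $M=\max_iZ_i$ and $u=x_n(\delta)-1$. Note that $n\PP(Z>b+r)=e^{-r}$ whenever $b+r\ge-1$. Let
\[
\kappa(z)=z\big(e^{\delta z^2/2}-1\big).
\]
This function is nondecreasing in $z$, and $|\kappa(z)|$ is nondecreasing in $\delta$. The robust solution minimizes $\sum_ie^{\delta(Y_i-x)^2/2}$, and the first-order condition is
\begin{equation}\label{eq:foc}
u=\Phi(u),\qquad \Phi(a)=\bar Z+\frac1n\sum_i\kappa(Z_i-a).
\end{equation}
Since $\Phi$ is nonincreasing, $u>a$ if and only if $\Phi(a)>a$. Also $-1\le u\le M$. By \eqref{eq:mv} and \eqref{eq:FV},
\begin{equation}\label{eq:vn}
\mu_n(\delta)=-\tfrac12-\tfrac12\E u^2,\qquad v_n(\delta)=2-2\E u+\E u^2+\tfrac14\VV(u^2).
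\end{equation}
In particular $\mu_n(0)=-\frac12+O(1/n)$ and $v_n(0)=2+O(1/n)$.

Call $Z_i$ \emph{low} if $Z_i\le4b/5$. Suppose $0<\delta b\le2.2$, and fix $a$. For low $Z$ we have $|\kappa(Z-a)|\le C\delta(1+|Z|^3)e^{0.9Z}$. Dominated convergence and the law of large numbers give
\begin{equation}\label{eq:low}
\frac1{n\delta}\sum_{\rm low}\kappa(Z_i-a)\to\tfrac12\E(Z-a)^3\quad\text{in }L^1,
\end{equation}
and the corresponding sum of absolute values is bounded in $L^1$. At $a=0$ the limit is $1$.

\subsection*{Proof of (i)}

First let $0<t<\infty$, so that $\delta b\to2$. Fix $a$ and $K>0$. By \eqref{eq:low}, the low observations contribute $o_P(1)$ to the sum in $\Phi(a)$.

If $Z=b-r$ with $K\le r\le b/5$, then
\[
0\le\kappa(Z-a)\le Cb\,e^{\delta Z^2/2}\le Cn\,e^{-0.9\delta br}.
\]
The density of $Z$ at that point is $e^r/n$. For large $n$, these observations therefore contribute at most $Ce^{-K/2}$ in expectation.

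The points $Z_i-b$ in $(-K,\infty)$ converge in law to a Poisson process $\{\xi_j\}$ with intensity $e^{-\xi}d\xi$. Moreover $\kappa(b+\xi-a)/n\to(2t/\pi)e^{2(\xi-a)}$, locally uniformly in $\xi$. Letting $n\to\infty$ and then $K\to\infty$, we find that $\Phi(a)$ converges in law to $(2t/\pi)e^{-2a}\sum_je^{2\xi_j}$. The Laplace transform of the series is
\[
\exp\Big(-\int_0^\infty\big(1-e^{-\theta/y^2}\big)\,dy\Big)=e^{-\sqrt{\pi\theta}},
\]
which is that of $\pi/(2G^2)$. So $\Phi(a)$ converges in law to $te^{-2a}/G^2$, and
\[
\PP(u>a)\to\PP(te^{-2a}/G^2>a)=\PP(U>a).
\]

Next let $t=0$. Bound $\frac1n\sum_i|\kappa(Z_i-a)|$ by its value at the larger parameter for which $t_n=\epsilon$. By the argument above, that value converges in law to $\epsilon e^{-2a}/G^2$. Since $\epsilon$ is arbitrary, $\Phi(a)\to0$ for every $a$, and so $u\to0$ in probability.

Finally let $t=\infty$, and fix $a>0$. We have $\Phi(a)-a=\frac1n\sum_i(Z_i-a)e^{\delta(Z_i-a)^2/2}$. Hence $u>a$ whenever
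\[
\frac{M-a}{n}\exp\Big(\frac\delta2\big[(M-a)^2-(1+a)^2\big]\Big)>1+a .
\]
Once $M>1+2a$, the left side increases with $\delta$. At the parameter for which $t_n=t'$, it converges in law to $(2t'/\pi)e^{2(\xi-a)}$, where $\xi$ is a Gumbel variable. Letting $t'\to\infty$ gives $\PP(u>a)\to1$.

\subsection*{Proof of (ii)}

By \eqref{eq:vn}, it suffices to show that $\liminf Q(u)\ge0$ for every sequence $\delta_n$, where
\[
Q(u)=\E\big[\tfrac34u^2-2u\big]+\tfrac14\VV(u^2).
\]
Pass to a subsequence along which $t_n(\delta_n)\to t\in[0,\infty]$. If $t=\infty$, then $Q(u)\to\infty$. Otherwise $\liminf Q(u)\ge Q(U)$ by Fatou's lemma. Indeed, $\frac34u^2-2u$ is bounded below, and $\VV(u^2)=\frac12\E(u^2-\tilde u^2)^2$ for an independent copy $\tilde u$. It remains to prove $Q(U)\ge0$, and we may assume $t>0$.

For $a>0$,
\[
\PP(U>a)=\PP\big(|G|<\sqrt t\,a^{-1/2}e^{-a}\big)=\omega(a)\,a^{-1/2}e^{-a}.
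\]
Here $\omega$ is bounded and nondecreasing, because $\PP(|G|<y)/y$ is bounded and nonincreasing in $y$. Integrating, $\E U^j/(j\,\Gamma(j-\frac12))$ equals the mean of $\omega$ under a gamma law with shape $j-\frac12$, where $\Gamma(\cdot)$ is Euler's function. This mean is nondecreasing in $j$. For $j=1,2,4$ the denominators are $\sqrt\pi$, $\sqrt\pi$ and $\frac{15}2\sqrt\pi$. With $m=\E U^2$, we obtain
\[
\E U\le\min\{m,\sqrt m\},\qquad \E U^4\ge\tfrac{15}2m .
\]
There are three cases.
\begin{itemize}
\item If $m\le1$, then $Q(U)\ge m\big(\frac34-2+\frac{13}8\big)\ge0$.
\item If $1\le m\le\frac{15}2$, put $r=\sqrt m$. Then $Q(U)\ge r\big(\frac{21}8r-\frac14r^3-2\big)$. The bracket is concave in $r$ and positive at both endpoints.
\item If $m\ge\frac{15}2$, then $Q(U)\ge\frac34m-2\sqrt m\ge0$.
\end{itemize}

\subsection*{Proof of (iii): the lower bound on $v_n$}

We show that $v_n(\delta_n)\ge2-(4+o(1))/b$ for every sequence $\delta_n>0$, arguing along subsequences. If $t_n=t_n(\delta_n)$ tends to some $t\in(0,\infty]$, then $v_n-2=Q(u)+\frac14\E u^2$ has a positive limit inferior. So assume $t_n\to0$, which implies $\delta b\le2+o(1)$.

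For each $Z_i$ that is not low, let $u_i>0$ solve $nu_i=\kappa(Z_i-u_i)$. For low $Z_i$ put $u_i=0$. Then
\[
u\le|\bar Z|+\Big|\frac1n\sum_{\rm low}\kappa(Z_i)\Big|+\sum_iu_i .
\]
This is immediate if $u\le\max_iu_i$. Otherwise it follows from \eqref{eq:foc} and the monotonicity of $\kappa$. Define $z_a$ by $\kappa(z_a)=na$. Taking expectations and using \eqref{eq:low},
\begin{equation}\label{eq:Eu}
\E u\le\frac{2+o(1)}{b}+I_n,\qquad I_n=n\E u_1=\int_0^\infty n\PP\big(Z>\max\{a+z_a,\,4b/5\}\big)\,da .
\end{equation}

\emph{Case 1: $t_n\ge b^{-3}$.} Then $\delta b\to2$. The derivative of $\log\kappa(z)$ is at least $\delta z$, hence at least $\frac32$ for $z\ge4b/5$. It equals $2+o(1)$ when $z\sim b$. Since $\kappa(b)\sim(2/\pi)nt_n$, it follows that
\[
\epsilon_n:=e^{b-z_1}=t_n^{1/2+o(1)}\to0,\qquad z_a-z_1\to\tfrac12\log a .
\]
For each fixed $a>0$, therefore,
\begin{equation}\label{eq:jump}
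n\PP(Z>a+z_a)\sim\epsilon_n\,a^{-1/2}e^{-a}.
\end{equation}
For $a\ge1$, the integrand in \eqref{eq:Eu} is at most $\epsilon_ne^{-a}$. For $a<1$, the bound on the derivative gives $z_1-\max\{z_a,4b/5\}\le\frac23\log(1/a)$, so the integrand is at most $\epsilon_na^{-2/3}$. By dominated convergence, $I_n\sim\sqrt\pi\,\epsilon_n$.

Now fix $0<a<a'$. Consider the event that exactly one $Z_i$ exceeds $a'+z_{a'}$ and that the other observations sum to at least $-n(a'-a)/2$. By independence and the law of large numbers, its probability is $(1-o(1))\,n\PP(Z>a'+z_{a'})$. On this event, for large $n$,
\[
\Phi(a)\ge-\tfrac12(a'-a)+a'+\kappa(-1-a)>a .
\]
By \eqref{eq:jump}, letting $a'\downarrow a$, we get $\liminf\PP(u>a)/\epsilon_n\ge a^{-1/2}e^{-a}$. Fatou's lemma then gives
\[
\E u^2\ge(1-o(1))\sqrt\pi\,\epsilon_n,\qquad \E u^4\ge\big(\tfrac{15}2-o(1)\big)\sqrt\pi\,\epsilon_n .
\]
If $\E u^2>1$, then $v_n>2$ for large $n$, by \eqref{eq:vn} and \eqref{eq:Eu}. If $\E u^2\le1$, then
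\[
v_n-2\ge-2\E u+\tfrac34\E u^2+\tfrac14\E u^4\ge-\frac{4+o(1)}b+\Big(-2+\frac34+\frac{15}8-o(1)\Big)\sqrt\pi\,\epsilon_n ,
\]
and the last term is positive.

\emph{Case 2: $t_n<b^{-3}$.} The quantity $I_n$ is nondecreasing in $\delta$. Comparing with the parameter at which $t_n=b^{-3}$ gives $I_n\le b^{-3/2+o(1)}$. Hence $v_n-2\ge-2\E u\ge-(4+o(1))/b$.

\subsection*{Proof of (iii): the upper bound on $\inf v_n$}

Take $\delta=c/b$ with $0<c<2$. Choose $\eta>0$ so that $\theta=c(1+\eta)/2<1$. For $Z\le(1+\eta)b$ and $|a|\le1$,
\[
|\kappa(Z-a)|\le\delta T,\qquad T=C(1+|Z|^3)e^{\theta Z},
\]
and $T$ has a finite moment of some order $p\in(1,2]$. Consider the event
\[
M\le(1+\eta)b,\qquad |\bar Z|\le n^{-1/4},\qquad \E_nT\le\E T+1 .
\]
By the union bound and the Chebyshev and Marcinkiewicz--Zygmund inequalities, its complement has probability $O(n^{-\eta}+n^{-1/2}+n^{1-p})$.

On this event $|\Phi|\le C\delta$ on $[-1,1]$, so $|u|\le C\delta$. Hence $\Phi(a)\le u\le\Phi(-a)$ for any fixed $a\in(0,1)$ and large $n$. As in \eqref{eq:low}, now truncating at $(1+\eta)b$, we have $\Phi(\pm a)/\delta\to\frac12\E(Z\mp a)^3$ in probability. Letting $a\downarrow0$ gives $u/\delta\to1$ in probability.

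Off the event, we use $|u|\le1+|M|$ and $\E M^8=O(b^8)$. By the Cauchy--Schwarz inequality, the contribution to the first four moments of $u$ is at most a negative power of $n$. Therefore $\E u\sim\delta$ and $\E u^2+\E u^4=O(\delta^2)$. By \eqref{eq:vn}, $v_n(\delta)=2-(2c+o(1))/b$. Letting $c\uparrow2$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:cal}(iii)}\label{app:boot}

The limit of $\inf_\delta v_n(\delta)$ follows from Theorem \ref{thm:exp}(iii). For the bootstrap, fix $\theta\in(0,1)$, and let $\hat\delta$ be the parameter at which $\frac1n\sum_i\kappa(Y_i)=\theta$. Put $Y_{\max}=\max_iY_i$. Since $\kappa(Y_{\max})\le n$ and $Y_{\max}/\log n\to1$ in probability, with probability tending to one we have $\hat\delta Y_{\max}\le3$ and $\bar Y\le\frac32$. We work on this event. In particular $\hat\delta\to0$ in probability.

For $4\le y\le Y_{\max}$, the exponents $p=\hat\delta(y-2)^2/2$ and $q=\hat\delta y^2/2$ satisfy $p\ge q/4$ and $p\ge q-6$. Hence
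\[
e^p-1=e^p(1-e^{-p})\ge\tfrac14e^{-6}(e^q-1).
\]
For $0\le y\le4$, both $\kappa(y)$ and $\kappa(y-2)$ are $O(\hat\delta)$. With $c=e^{-6}/8$, we conclude that
\begin{equation}\label{eq:shift}
\kappa(Y_i-2)\ge c\,\kappa(Y_i)-C\hat\delta\qquad\text{for all }i .
\end{equation}

Let $\E^*$ and $\VV^*$ refer to resampling, and let $\|\cdot\|_4$ be the corresponding $L^4$ norm. Let $N_i$ be the multiplicity of $Y_i$ in a resample, and put $R=\frac1n\sum_iN_i\kappa(Y_i)$. Then $\E^*R=\theta$. Since $\E^*N_i^4\le15$, Minkowski's inequality gives $\|R\|_4\le2\theta$.

The resampled solution $x^*\ge0$ at parameter $\hat\delta$ satisfies
\[
x^*=\bar Y^*+\frac1n\sum_iN_i\kappa(Y_i-x^*).
\]
Put $u^*=x^*-\bar Y$ and $e^*=|\bar Y^*-\bar Y|+C\hat\delta$, so that $\|e^*\|_4=o_P(1)$. Then
\[
\min\{cR,\tfrac12\}-e^*\le u^*\le R+e^* .
\]
The upper bound follows from $x^*\ge0$. The lower bound follows from \eqref{eq:shift} if $x^*\le2$, and from $\bar Y\le\frac32$ if $x^*>2$. Since $\min\{a,\frac12\}\ge a-2a^2$ for $a\ge0$,
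\[
\E^*u^*\ge c\theta-8c^2\theta^2-o_P(1),\qquad \|u^*\|_4\le2\theta+o_P(1).
\]
Let $\hat m_2\to1$ and $\hat m_3\to2$ be the second and third sample central moments. The empirical version of \eqref{eq:vn} gives
\[
\hat v_n(\hat\delta)=V_n(\bar Y)-\hat m_3\,\E^*u^*+\hat m_2\,\E^*(u^*)^2+\tfrac14\VV^*\big[(u^*)^2\big]\le2-2c\theta+C\theta^2+o_P(1),
\]
with an absolute constant $C$. Taking $\theta$ small proves the claim. \qed

\end{document}
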